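# A Short, Derivative-Free Convergence Proof for the Discretized Fisher-Rao Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exploration-exploitation scheme that underlies Gaussian mixture Kalman inversion. Chen, Huang, Huang, Reich and Stuart proved that this scheme converges in Kullback–Leibler divergence at an exponential rate independent of the target. The available routes to their theorem use (i) estimates on the explicit solution of the Fisher-Rao gradient flow; (ii) a differential inequality along that flow; or (iii) the convergence theory of mirror descent.

We give a proof that needs none of these. The logarithm of the update rule is written in two ways, and one integration gives an exact identity for the symmetrized divergence over a single step. The theorem follows under its original assumptions, with a smaller constant and no waiting time. Examples show that the resulting constant and rate are optimal.

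*Keywords*: Bayesian Inverse Problems, Sampling, Fisher-Rao Gradient Flow, Operator Splitting, Jeffreys Divergence.

## 1. Introduction

This paper gives an elementary proof of the convergence theorem in [1]. Subsection 1.1 recalls the theorem, and subsection 1.2 explains what there is to simplify. The idea of the proof appears in subsection 1.3 and the results are listed in subsection 1.4. Subsections 1.5 and 1.6 cover earlier work and the layout of the paper.

### 1.1. Context

A Bayesian inverse problem for $\theta\in\mathbb R^{N_\theta}$ leads to a density $\rho_{\rm post}\propto\exp(-\Phi_R)$ with unknown normalization. Gaussian mixture Kalman inversion (GMKI) [1] approximates the following iteration, with time step $\Delta t\in(0,1)$:

$$
\hat\rho_{n+1}\propto\rho_n^{1-\Delta t},\qquad \rho_{n+1}\propto\hat\rho_{n+1}\,\rho_{\rm post}^{\Delta t}. \tag{1}
$$

The two updates are called exploration and exploitation. Suppose that, for some $K,B>0$,

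$$
\Bigl|\log\frac{\rho_0(\theta)}{\rho_{\rm post}(\theta)}\Bigr|\le K(1+|\theta|^2),\qquad
\int|\theta|^2\rho_0\,{\rm d}\theta\le B,\qquad \int|\theta|^2\rho_{\rm post}\,{\rm d}\theta\le B. \tag{2}
$$

The main convergence result of that paper, [1, Proposition 2], bounds the Kullback–Leibler (KL) divergence:

$$
{\rm KL}[\rho_n\Vert\rho_{\rm post}]\le(2+B+eB)K(1-\Delta t)^n
\quad\text{for}\quad n\ge\Bigl|\frac{\log((1+B)K)}{\log(1-\Delta t)}\Bigr|. \tag{3}
$$

This is the theorem we reprove. It requires neither log-concavity nor a log-Sobolev inequality, which makes it relevant to multimodal targets.

### 1.2. Guiding Motivations

The proof in [1] identifies $\rho_n$ with the Fisher-Rao gradient flow at time $-n\log(1-\Delta t)$ and then invokes [2, Theorem 4.1], where the estimates are carried out. There the flow is solved, its normalization constant is controlled, and the divergence is bounded by

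$$
Ke^{-t}\Bigl(2+B+B\exp\bigl(K(1+B)e^{-t}\bigr)\Bigr).
$$

The waiting time in (3) serves to bound the last exponential by $e$. Since (1) is an algebraic recursion, we look for an algebraic argument involving only one step of it.

### 1.3. Key Ingredients of the Proof

The first ingredient, taken from the continuous-time analyses [3, 4], is to measure the error in the Jeffreys divergence

$$
{\rm J}[p,q]={\rm KL}[p\Vert q]+{\rm KL}[q\Vert p]=\int(p-q)\log\frac pq\,{\rm d}\theta. \tag{4}
$$

The last integrand is nonnegative at every point. Adding a constant to the logarithm does not change the integral, so normalization constants need not be estimated.

The second ingredient is that, up to additive constants, both $\log(\rho_{n+1}/\rho_{\rm post})$ and $\log(\rho_n/\rho_{n+1})$ are positive multiples of $\log(\rho_n/\rho_{\rm post})$. Writing

$$
\rho_n-\rho_{\rm post}=(\rho_{n+1}-\rho_{\rm post})+(\rho_n-\rho_{n+1})
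$$

therefore splits ${\rm J}[\rho_n,\rho_{\rm post}]$ into multiples of two other Jeffreys divergences. Dropping the second gives the contraction.

### 1.4. Contributions

1. We prove (3) from a one-step identity, for every $n\ge0$ and with $2+2B$ in place of $2+B+eB$. The only outside fact used is that the KL divergence is nonnegative (subsection 2.1).
2. We obtain the continuous-time theorem [2, Theorem 4.1] from the same identity, with the same improvements (subsection 2.2).
3. We show that neither the constant nor the rate can be improved uniformly under (2) (Section 3).

### 1.5. Literature Review

The scheme (1) was introduced in [6]. We review three approaches to its convergence, and then two related facts about symmetrized divergences.

#### 1.5.1. Explicit Solutions

Exponential convergence of the Fisher-Rao flow was established in [7, 8, 2], mostly by means of its solution formula. Under further assumptions, Domingo-Enrich and Pooladian [9] expand the KL divergence in powers of $e^{-t}$, with leading order $e^{-2t}$. The estimate of [2] is extended to moving targets in [10]. Our proof of (3) uses no formula for $\rho_n$ or for the flow.

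#### 1.5.2. Functional Inequalities

The closest work is that of Carrillo, Chen, Huang, Huang and Wei [3, Theorem 5.6], and its application by Crucinio and Pathiraja [4, Section 4]. Along the Fisher-Rao flow, their computation gives

$$
\frac{\rm d}{{\rm d}t}{\rm J}[\rho_t,\rho_{\rm post}]=-{\rm J}[\rho_t,\rho_{\rm post}]-{\rm Var}_{\rho_t}\Bigl[\log\frac{\rho_t}{\rho_{\rm post}}\Bigr].
$$

The choice of ${\rm J}$ and its decay like $e^{-t}$ are thus due to these authors. To reach (3) in this way, one solves the flow and the recursion in order to match them, justifies differentiation under the integral, computes the derivatives of both KL divergences, and applies Grönwall's lemma. Our identity is a finite-step counterpart of their formula and replaces all four steps. It needs no regularity or moment assumption.

#### 1.5.3. Mirror Descent

Chopin, Crucinio and Korba [5] treat (1) as entropic mirror descent, building on the relative smoothness theory of [11]. For constant steps, their Proposition 1 gives

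$$
{\rm KL}[\rho_n\Vert\rho_{\rm post}]\le \frac{s}{1-s}\,{\rm KL}[\rho_{\rm post}\Vert\rho_0],\qquad s=(1-\Delta t)^n .
$$

Combined with the monotone decrease of the objective, this also yields (3). That argument rests on the variational description of a step and on a recursion coupling the two directions of the divergence. In ours, a single quantity contracts at each step.

#### 1.5.4. Symmetrized Divergences

Our contraction inequality is the case of a log-partition function in a lemma on symmetrized Bregman divergences [12, Lemma F.2], proved there by differentiating a convex function. The identity itself can be recovered from the classical formula for ${\rm J}$ as an integral of the Fisher information along a geometric path; see [13, Appendix C.3]. We therefore claim no priority for these two facts. Our contribution is their direct algebraic derivation and the resulting proof of (3), which we have not seen elsewhere.

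### 1.6. Organization

Section 2 states the identity and the convergence results, Section 3 concerns their sharpness, and Section 4 concludes. Appendix A contains the entire proof of (3). Appendices B and C prove the supplementary results.

## 2. Fisher-Rao Gradient Flow

We treat the time-stepping scheme first and then deduce the result for the flow. Throughout, a density is a positive measurable function with integral one. Positivity is automatic in the setting of subsection 1.1.

### 2.1. Time-Stepping Scheme

The normalization of $\hat\rho_{n+1}$ has no effect on $\rho_{n+1}$, so (1) amounts to

$$
\rho_{n+1}\propto\rho_n^{1-\Delta t}\rho_{\rm post}^{\Delta t}. \tag{5}
$$

The right-hand side can always be normalized, because it is positive and at most $\rho_n+\rho_{\rm post}$. The effect of one such step on ${\rm J}$ is as follows.

**Proposition 1** (One-step identity). *Let $p,\pi$ be densities, let $h\in(0,1)$, and let $q$ be the density proportional to $p^{1-h}\pi^h$. Then, as an equality in $[0,\infty]$,*

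$$
{\rm J}[p,\pi]=\frac{{\rm J}[q,\pi]}{1-h}+\frac{{\rm J}[p,q]}{h}. \tag{6}
$$

Iterating gives the convergence theorem. Both propositions are proved in Appendix A.

**Proposition 2** (Convergence of the scheme). *Assume (2), and let $\rho_n$ be given by (1) with $\Delta t\in(0,1)$. Then, for every $n\ge0$,*

$$
{\rm KL}[\rho_n\Vert\rho_{\rm post}]\le{\rm J}[\rho_n,\rho_{\rm post}]\le(1-\Delta t)^n\,{\rm J}[\rho_0,\rho_{\rm post}]\le(2+2B)K(1-\Delta t)^n. \tag{7}
$$

*In particular, (3) holds.*

**Remark 1.** Assumption (2) enters only in the last inequality of (7). The first two hold on any measure space. They also hold for variable steps $\Delta t_k\in(0,1)$, with $\prod_{k=1}^n(1-\Delta t_k)$ in place of $(1-\Delta t)^n$. ◊

### 2.2. Continuous Flow

The scheme (1) discretizes the equation

$$
\frac{\partial\rho_t}{\partial t}=-\rho_t\Bigl(\log\frac{\rho_t}{\rho_{\rm post}}-\mathbb E_{\rho_t}\Bigl[\log\frac{\rho_t}{\rho_{\rm post}}\Bigr]\Bigr). \tag{8}
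$$

In [1] the discrete result is deduced from the continuous one. Here the order is reversed; the proof is in Appendix B.

**Proposition 3** (Convergence of the flow). *Assume (2), and let the densities $\rho_t$ solve (8) at each $\theta$. Then, for every $t\ge0$,*

$$
{\rm KL}[\rho_t\Vert\rho_{\rm post}]\le(2+2B)Ke^{-t}.
$$

## 3. Sharpness Analysis

The next result shows that no other argument can lower the prefactor or the rate in (7) uniformly. The examples are constructed in Appendix C.

**Proposition 4.** *Let $N_\theta=1$ and $B>0$.*

*(i) For every $c<2$, there are $K>0$, $\Delta t\in(0,1)$ and densities satisfying (2) such that*

$$
{\rm KL}[\rho_1\Vert\rho_{\rm post}]>c\,(1+B)K(1-\Delta t).
$$

*(ii) Fix $K>0$ and $\Delta t\in(0,1)$. For every sufficiently large $n$, there are densities satisfying (2) such that*

$$
{\rm KL}[\rho_n\Vert\rho_{\rm post}]\ge\frac{BK}{16}(1-\Delta t)^n.
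$$

**Remark 2.** Part (i) concerns bounds valid for all $n$, and does not exclude a smaller constant after a waiting time. The densities in part (ii) depend on $n$, so there is no conflict with the faster asymptotic decay found in [9] for a fixed pair. ◊

## 4. Conclusion

The uniform exponential convergence of the exploration-exploitation scheme follows from the algebraic identity (6). The growth and moment conditions serve only to bound the initial Jeffreys divergence.

Like (3), our result concerns the exact iteration on densities. It does not control the Gaussian mixture and Kalman approximations made in GMKI. Since (6) describes a single step, it may be a useful starting point for studying how those errors accumulate.

## Appendix A. Convergence of the Time-Stepping Scheme

*Proof of Proposition 1.* Taking logarithms in $q\propto p^{1-h}\pi^h$ gives finite constants $c_1,c_2$ such that

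$$
\log\frac p\pi=\frac1{1-h}\log\frac q\pi+c_1,
\qquad
\log\frac p\pi=\frac1h\log\frac pq+c_2 .
$$

Multiply the first equation by $q-\pi$ and the second by $p-q$, and add:

$$
(p-\pi)\log\frac p\pi=\frac{q-\pi}{1-h}\log\frac q\pi+\frac{p-q}{h}\log\frac pq+c_1(q-\pi)+c_2(p-q).
$$

The three terms containing logarithms are nonnegative, and the last two terms are integrable with integral zero. We may therefore integrate term by term, which gives (6). ∎

*Proof of Proposition 2.* The first inequality in (7) holds because ${\rm KL}[\rho_{\rm post}\Vert\rho_n]\ge0$.

For the second, apply (6) to the step (5) and drop the last term:

$$
{\rm J}[\rho_{n+1},\rho_{\rm post}]\le(1-\Delta t)\,{\rm J}[\rho_n,\rho_{\rm post}].
$$

For the third, (2) and (4) give

$$
{\rm J}[\rho_0,\rho_{\rm post}]\le\int(\rho_0+\rho_{\rm post})\,K(1+|\theta|^2)\,{\rm d}\theta\le(2+2B)K .
$$

Finally, (3) follows since $2+2B\le2+B+eB$. ∎

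## Appendix B. Convergence of the Continuous Flow

*Proof of Proposition 3.* Put $u_t=\log(\rho_t/\rho_{\rm post})$. By (8), $\partial_tu_t+u_t$ does not depend on $\theta$. Hence $e^t\bigl(u_t(\theta)-u_t(\theta')\bigr)$ is constant in $t$ for all $\theta,\theta'$. This is the known formula

$$
\rho_t\propto\rho_0^{e^{-t}}\rho_{\rm post}^{1-e^{-t}} .
$$

For $t>0$, it says that $\rho_t$ is one step of (5) with $\Delta t=1-e^{-t}$, so (7) applies with $n=1$. For $t=0$, use (7) with $n=0$. ∎

## Appendix C. Sharpness Examples

If $\rho=\rho_{\rm post}e^{v}/Z$ with $v$ bounded and $Z=\int\rho_{\rm post}e^v\,{\rm d}\theta$, then

$$
{\rm KL}[\rho\Vert\rho_{\rm post}]=\frac1Z\int v\,e^{v}\rho_{\rm post}\,{\rm d}\theta-\log Z. \tag{9}
$$

### C.1. Proof of Proposition 4(i)

Choose $s\in(1/2,1)$ with $cs<1$, and set $\Delta t=1-s$. For $K>0$ and $0<\sigma^2<B$, put $M=(1+B)K$ and $a=\sqrt{B-\sigma^2}$, and define

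$$
f(\theta)=M\,{\rm sign}(\theta)\min\{1,\theta^2/B\},\qquad
g(\theta)=\tfrac12\mathcal N(\theta;-a,\sigma^2)+\tfrac12\mathcal N(\theta;a,\sigma^2).
$$

Take

$$
\rho_{\rm post}=\frac{2g}{1+e^f},\qquad\rho_0=\frac{2g\,e^f}{1+e^f}.
$$

These functions are reflections of one another and sum to $2g$. Each is therefore a density with second moment $B$. Moreover $|f|\le K(1+\theta^2)$, so (2) holds.

Since $\rho_1\propto\rho_{\rm post}e^{sf}$, we apply (9) with $v=sf$. As $\sigma\to0$, the density $g$ converges weakly to $\frac12(\delta_{-\sqrt B}+\delta_{\sqrt B})$. Because $f$ is bounded and continuous,

$$
{\rm KL}[\rho_1\Vert\rho_{\rm post}]\longrightarrow sM\tanh\bigl((s-\tfrac12)M\bigr)+\log\frac{1+e^M}{e^{sM}+e^{(1-s)M}} .
$$

As $M\to\infty$, the right-hand side is $M+o(1)$, which eventually exceeds $csM$. It remains to choose $K$ large and then $\sigma$ small. ∎

### C.2. Proof of Proposition 4(ii)

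Put

$$
s=(1-\Delta t)^n,\qquad \varepsilon=\frac{BKs}4,\qquad A=\Bigl\{\theta:\theta^2\ge\frac1{Ks}\Bigr\}.
$$

Take $n$ large enough that $\varepsilon\le\min\{1/2,\,1-e^{-K}\}$. Choose a density $\rho_{\rm post}$ that gives mass $\varepsilon$ to $A$ and has second moment at most $B/2$. This is possible: concentrating the mass in $A$ near the boundary of $A$, and the remaining mass near zero, brings the second moment arbitrarily close to $\varepsilon/(Ks)=B/4$.

Let $\rho_0=\rho_{\rm post}e^{-\mathbf 1_A/s}/W$, where the normalization constant $W$ lies in $[1-\varepsilon,1]$. Then $\rho_0\le2\rho_{\rm post}$, and

$$
\Bigl|\log\frac{\rho_0}{\rho_{\rm post}}\Bigr|\le K+\frac{\mathbf 1_A}{s}\le K(1+\theta^2).
$$

Hence (2) holds. Iterating (5) gives $\rho_n\propto\rho_{\rm post}e^{-\mathbf 1_A}$. By (9), with $Z=1-\varepsilon(1-e^{-1})$,

$$
{\rm KL}[\rho_n\Vert\rho_{\rm post}]=-\frac{\varepsilon}{eZ}-\log Z=\Bigl(1-\frac2e\Bigr)\varepsilon+\mathcal O(\varepsilon^2).
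$$

Since $1-2/e>1/4$, this is at least $\varepsilon/4=BKs/16$ for large $n$. ∎
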